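# The price of an unknown transformation in boundary regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with one-sided errors in which an unknown increasing transformation of the response makes the errors independent of the covariates. The transformation is only assumed to be a homeomorphism. The transformed boundary curve is $\beta$-Hölder, $\beta>1$, with a positive derivative in one of the $d$ covariates. The random design has a smooth positive density, and the errors have tail index $\alpha\in(0,2)$ at their endpoint. We estimate the boundary curve of the original data uniformly on an interior cube, measuring errors on the transformed scale. The minimax rate is shown to be
$$\Big(\frac{\log n}{n}\Big)^{\beta/(\alpha\beta+d)}\ \vee\ \Big(\frac{\log n}{n}\Big)^{2/(2+\alpha)}.$$
Thus ignorance of the transformation leaves the rate unchanged exactly when $\beta\le 2d/(2-\alpha)$. Above this threshold, under additional regularity of the error density and the level sets, we find the exact minimax constant and confidence bands of asymptotically smallest maximal width. The second rate is free of the dimension, is faster than $n^{-1/2}$, and is unattainable without independence.

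## 1 Introduction

A regression model often holds only after the response has been put on a suitable scale. Box and Cox (1964) and Yeo and Johnson (2000) proposed parametric families of scales, and Linton, Sperlich and Van Keilegom (2008) combined such families with nonparametric mean regression. Nonparametric transformations were estimated by Horowitz (1996), Chiappori, Komunjer and Kristensen (2015), Colling and Van Keilegom (2019) and Kloodt (2020). In these smooth models the transformation is recovered at the rate $n^{-1/2}$, which is negligible next to the error of a nonparametric regression estimator.

Boundary regression is different. Suppose the errors are nonpositive and $\mathbb P(\varepsilon>-t)$ is of order $t^\alpha$. A $\beta$-smooth boundary curve can then be estimated uniformly at the rate
$$r_n=(\log n/n)^{\beta/(\alpha\beta+d)}.$$
For rates of this type see Härdle, Park and Tsybakov (1995), Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014), Drees, Neumeyer and Selk (2019) and Selk, Tillier and Marigliano (2020). In the irregular case $\alpha<2$, the rate $r_n$ can be much faster than $n^{-1/2}$. Even a root-$n$ error in the transformation may then dominate.

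Neumeyer, Selk and Tillier (2018) introduced the transformation boundary regression model, in which the errors become independent of the covariates after transformation. They proved consistency for a parametric family, and asked how estimating the transformation affects later procedures. We answer this in the minimax sense for estimation of the boundary curve. We use no parametric family, so the boundary curve of the original data need not be smooth at all.

Under the assumptions of section 2 the minimax rate is $r_n\vee s_n$, where
$$s_n=(\log n/n)^{2/(2+\alpha)}.$$
When $s_n$ dominates and two further regularity conditions hold, we also obtain the exact constant. For exponential or half-normal errors, the unknown transformation costs nothing in rate up to $\beta=2d$. Beyond that the rate stays at $(\log n/n)^{2/3}$.

To see where $s_n$ comes from, perturb the transformation by a bump of height $s$ and width $b$. Observations near the boundary carry information of order $nbs^\alpha$ about the bump. Observations deep inside the support see the change in the Jacobian and carry information of order $ns^2/b$. Setting both equal to $\log n$ gives $s=s_n$. The second source of information is created by independence. Without it, the rate cannot be better than $(\log n/n)^{1/(1+\alpha)}$.

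Several tools come from earlier work. Colling and Van Keilegom (2019) also begin with a rank transformation. Composite regression functions were studied by Horowitz and Mammen (2007) and Juditsky, Lepski and Tsybakov (2009). Selection by pairwise comparisons under an entropy bound follows Birgé (1983). Exact uniform-norm constants go back to Korostelev (1993), and the link between estimation and hardest testing problems to Donoho and Liu (1991). Our last estimation step inverts tests of the type of Hoeffding (1965).

Section 2 describes the model and section 3 the estimators. The results are stated in section 4. Upper bounds are proved in appendix A and lower bounds in appendix B.

## 2 Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, where
$$\Lambda(Y)=h(X)+\varepsilon,\qquad \varepsilon\le0,\qquad \varepsilon\text{ independent of }X.\tag{2.1}$$
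The transformation $\Lambda$ belongs to the class $\mathcal L$ of all increasing homeomorphisms of $\mathbb R$. The target is the boundary curve of the observed data, $g=\Lambda^{-1}\circ h$.

Fix $\alpha\in(0,2)$, $\beta>1$, $L\ge8$ and $\delta\in(0,1/2)$. The Hölder norm $\|\cdot\|_\beta$ is the maximum of the supremum norms of the derivatives of order less than $\beta$ and the Hölder seminorms of the highest of them. We assume the following.

**(A1)** $L^{-1}t^\alpha\le\mathbb P(\varepsilon>-t)\le Lt^\alpha$ for $0<t\le1/L$.

**(A2)** $X$ has a density $f_X\ge1/L$ on $[0,1]^d$ with $\|f_X\|_{\beta-1}\le L$.

**(A3)** $\|h\|_\beta\le L$ and $\partial_dh\ge1/L$.

The errors need no density and no moments. Put $D=[\delta,1-\delta]^d$. The loss is
$$\operatorname{err}(\hat g)=1\wedge\sup_{x\in D}|\Lambda(\hat g(x))-\Lambda(g(x))|.$$

**Remark 2.1.** Errors are measured on the transformed scale because the original scale is arbitrary. If $\Lambda^{-1}$ is Lipschitz near $h(D)$, the upper rates carry over to $\sup_D|\hat g-g|$ in probability.

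Monotonicity in one input is natural for production frontiers. After relabelling and reflecting coordinates, it holds on a small box around any point where $\nabla h\ne0$.

The set $D$ has to avoid the highest level of $h$. For $h(x)=x_d$, with probability bounded away from zero no $\Lambda(Y_i)$ comes within $n^{-1/(1+\alpha)}$ of that level, and the data say nothing about $\Lambda$ there.

## 3 Estimating the boundary curve

The estimators use $\alpha,\beta,L,\delta$, but no other knowledge of the model. They are theoretical constructions; we do not address adaptation or computation. The tuning constants $K_1,\dots,K_4$ are chosen sufficiently large, in this order. Selections are taken measurable, and an estimator is set to zero if one of its steps is undefined.

### 3.1 A rate-optimal estimator

Put $\nu=(\log n)/n$, $\bar r=r_n\vee s_n$ and
$$\rho=r_n\vee s_n(\log n)^{-1/(2+\alpha)},\qquad a=1/\lceil\rho^{-1/\beta}\rceil,\qquad b=a\wedge(\bar r^2/\nu).$$
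For some $c>0$ these sequences satisfy
$$\nu=o(\rho),\quad \rho=o(b),\quad a^d\rho^\alpha\ge c\nu,\quad b\bar r^\alpha\ge c\nu,\quad n\rho^{2+\alpha}\ge\nu.\tag{3.1}$$

Fix $0<\eta\le\delta/4$. Let $w$ be a smooth function of the last coordinate with values in $[0,1]$, equal to one on $[\eta,1-\eta]$ and to zero near $0$ and $1$. Take disjoint subsamples $S_1,S_2,S_3$ of size $\lfloor\eta n\rfloor$.

*Step 1: ranks.* Let $\hat G$ be a continuous, strictly increasing function within $2/|S_1|$ of
$$y\mapsto\frac1{|S_1|}\sum_{i\in S_1}w(X_i)I\{Y_i\le y\}.$$
Put $R_i=\hat G(Y_i)$ for all $i$. Partition $[0,1]^d$ into cubes $Q$ of side $a$, and let $m_Q=\max\{R_i:i\in S_1,\ X_i\in Q\}$. Assign to $x\in D\cap Q$ the level $t\in a\mathbb Z$ nearest to $m_Q$. For each level that occurs, define the layers
$$A_t=\bigcup\{Q:|m_Q-t|\le K_1a\},\qquad B_t=\bigcup\{Q:|m_Q-t|\le32K_1a\}.$$

*Step 2: correcting the ranks.* Let $\mathcal G$ be the set of $\Gamma\in\mathcal L$ with
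$$|\Gamma(u)-\Gamma(u')-(u-u')|\le K_1\big(\sqrt{\nu|u-u'|}+\nu\big)\quad\text{for all }u,u'.\tag{3.2}$$
A *candidate* is a function $\Gamma\circ\phi$ with $\Gamma\in\mathcal G$, $\|\phi\|_\beta\le K_1$, $\partial_d\phi\ge1/K_1$, and $|\Gamma\circ\phi-t|\le33K_1a$ on $B_t$. It is *feasible* if $R_i\le\Gamma(\phi(X_i))$ for all $i\in S_2$ with $X_i\in B_t$. Choose a feasible $\hat\Gamma_t\circ\hat\phi_t$ that minimizes, up to $a\rho^\alpha$, the criterion
$$\gamma_1\mapsto\sup_{\gamma_2\text{ feasible}}\int_{B_t}(\gamma_1-\gamma_2)_+^\alpha\,dx .$$

*Step 3: level sets.* Put $V_i=\hat\Gamma_t^{-1}(R_i)$ for $i\in S_3$. Divide each $Q\subset A_t$ into a fixed number of equal subcubes. By Markov's inequality for polynomials, this number can be chosen so that a polynomial of degree less than $\beta$ oscillates on each subcube by at most half its supremum norm on $Q$. Choose such a polynomial $P_Q$ for which, in every subcube,
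$$\#\{i:V_i>P_Q(X_i)+K_3\rho\}\le K_2na^d\rho^\alpha<\#\{i:V_i>P_Q(X_i)-K_3\rho\}.\tag{3.3}$$
Define $\psi_t=P_Q$ on $Q$.

*Step 4: a maximum along the level set.* Let
$$\mu_t(\sigma)=\max\{R_i-\psi_t(X_i):\ i\in S_3,\ X_i\in A_t,\ |\psi_t(X_i)-\sigma|\le b\}.$$
For $x\in D$ with level $t$, put
$$\hat g(x)=\hat G^{-1}\big(\psi_t(x)+\mu_t(\psi_t(x))\big).\tag{3.4}$$

### 3.2 A refinement for smooth boundary curves

Let $\beta>2d/(2-\alpha)$ and put
$$\kappa=\frac{2-\alpha}{2+\alpha},\qquad \kappa_\eta=\frac{\kappa+\eta}{1-4\eta},\qquad \pi(t)=\alpha t^{\alpha-1}I\{t>0\}.$$
Now $\rho=o(s_n)$, and $b=s_n^2/\nu=\nu^\kappa=o(a)$ for large $n$.

From the unused observations take a Poisson number with mean $n'=(1-4\eta)n$. This is possible except with exponentially small probability. Retain each of them with probability $w(X_i)$. Put
$$l=(1-4\eta)\log n=n'bs_n^\alpha=n's_n^2/b.$$

Fix an integer $k$. Assign to $x\in D$ the *window* $(t,\sigma)$, where $t$ is its level and $\sigma\in(b/k)\mathbb Z$ is nearest to $\psi_t(x)$. Write $\mu=\mu_t(\sigma)$. In each window we form two kinds of counts.

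- Give each retained observation with $X_i\in A_t$ the coordinates
$$\Big(\frac{\psi_t(X_i)-\sigma}{b},\ \frac{R_i-\psi_t(X_i)-\mu}{s_n}\Big).$$
Divide $[-k,k]^2$ into $4k^4$ squares $E$ of side $1/k$. Let $U_E$ be the count in $E$ divided by $l$.
- Among all other retained observations, let $N_j$ count those with $(R_i-\sigma-\mu)/b\in(j/k,(j+1)/k]$, for $-k^2\le j<k^2$. Put $U_j=(b/k-N_j/n')/s_n$.

Consider pairs $(v,\lambda)$ with $|v(0)|\le K_4$, $|v(\tau)-v(\tau')|\le K_4|\tau-\tau'|^{1/2}$ and $\lambda\in[1/K_4,K_4]$. Write
$$v_j=v\big(\tfrac{j+1}k\big)-v\big(\tfrac jk\big),\qquad v_E=\iint_E\pi(v(\tau)-y)\,d\tau\,dy,$$
and $\operatorname{KL}(x,y)=x\log(x/y)-x+y$. The pair is *accepted* if
$$\frac k2\sum_j(U_j-v_j)^2+\sum_E\operatorname{KL}(U_E,\lambda v_E+k^{-5})\le\kappa_\eta+\frac4k.\tag{3.5}$$
Let $[v_-,v_+]$ be the smallest closed interval containing all accepted values $v(0)$, or $\{0\}$ if there are none. Define
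$$\hat g^*(x)=\hat G^{-1}\Big(\psi_t(x)+\mu+s_n\frac{v_-+v_+}2\Big).\tag{3.6}$$
Replacing the midpoint by $v_\pm\pm2K_4k^{-1/2}$ defines a band $[\hat g_-,\hat g_+]$.

## 4 Main results

**Theorem 4.1.** *Let $\alpha\in(0,2)$, $\beta>1$ and $d\ge1$. There are constants $c,C>0$, depending only on $\alpha,\beta,d,L,\delta$, such that for all large $n$*
$$c\,(r_n\vee s_n)\le\inf_{\tilde g}\ \sup\ \mathbb E\operatorname{err}(\tilde g)\le C\,(r_n\vee s_n).$$
*The supremum is over all models (2.1) with $\Lambda\in\mathcal L$ that satisfy (A1)–(A3). The estimator (3.4) attains this rate.*

With known $\Lambda$ the minimax rate is $r_n$. The upper bound follows from Step 3, applied on all cubes with $V_i=\Lambda(Y_i)$ and $\rho=r_n$, and the lower bound is in appendix B.3. The two rates agree if and only if $\beta\le2d/(2-\alpha)$.

For the exact constant, write $x=(x',x_d)$ and let $\xi(x',\cdot)$ be the inverse of $h(x',\cdot)$. The densities of $h(X)$ and $\Lambda(Y)$ are
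$$q(z)=\int_{\{x':\,h(x',0)<z<h(x',1)\}}f_X(x',\xi(x',z))\,\partial_z\xi(x',z)\,dx',\qquad p(z)=\mathbb E\,q(z-\varepsilon).\tag{4.1}$$
For $d=1$ there is no integration. We add two assumptions.

**(B1)** $-\varepsilon$ has a positive, continuously differentiable density $f$ on $(0,\infty)$. As $t\downarrow0$, $f(t)\sim c_F\pi(t)$ and $tf'(t)/f(t)$ stays bounded.

**(B2)** $q$ is continuous on a neighbourhood of $h(D)$.

Assumption (B1) covers exponential and half-normal errors, and gamma and Weibull errors with shape below two. Assumption (B2) is automatic for $d=1$.

For $\theta\in(0,1)$ let $H_\theta(x,y)=\theta x+(1-\theta)y-x^\theta y^{1-\theta}\ge0$, and put
$$J(\theta)=\int_0^\infty H_\theta(\pi(t),\pi(t-1))\,dt,\qquad M_\alpha=\max_{0<\theta<1}\theta(1-\theta)J(\theta).$$
The integral is finite because $\alpha<2$. Such integrals describe Rényi divergences in irregular location families; see Hayashi (2010). Define
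$$C^*=\frac12\left(\frac{(2-\alpha)^2}{32\,M_\alpha\,c_F\,\min_{z\in h(D)}p(z)q(z)}\right)^{1/(2+\alpha)}.$$

**Theorem 4.2.** *Let $\beta>2d/(2-\alpha)$. Fix $f_X$, $h$ and an error law satisfying (A1)–(A3), (B1) and (B2). Then*
$$\lim_{n\to\infty}s_n^{-1}\inf_{\tilde g}\sup_{\Lambda\in\mathcal L}\mathbb E\operatorname{err}(\tilde g)=C^*.$$

**(i)** *The estimator (3.6), which does not know $f_X$, $h$ or the error law, satisfies*
$$\limsup_{\eta\to0}\ \limsup_{k\to\infty}\ \limsup_{n\to\infty}\ s_n^{-1}\sup_{\Lambda\in\mathcal L}\mathbb E\operatorname{err}(\hat g^*)\le C^*.$$

**(ii)** *The lower bound holds for estimators that know $f_X$, $h$ and the error law. It remains valid if $\Lambda$ is restricted by $\|\Lambda-\mathrm{id}\|_{\beta'}\le1$, for any $0<\beta'<2/(2-\alpha)$.*

**Example 4.3.** For $\alpha=1$ we have $J(\theta)=\theta$ and $M_1=4/27$. The minimax risk is then asymptotically
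$$\frac38\Big(2c_F\min_{h(D)}pq\Big)^{-1/3}\Big(\frac{\log n}n\Big)^{2/3}.$$

Call a band $[g_-,g_+]$ *$W$-accurate* if it contains $g$ on all of $D$ and $\sup_D(\Lambda\circ g_+-\Lambda\circ g_-)\le Ws_n$.

**Corollary 4.4.** *Let the assumptions of Theorem 4.2 hold. If $W>2C^*$, then for small $\eta$ and subsequently large $k$, the band $[\hat g_-,\hat g_+]$ is $W$-accurate with probability tending to one, uniformly in $\Lambda$. If $W<2C^*$, then for every sequence of bands the infimum over $\Lambda$ of this probability tends to zero.*

The next result shows what the independence in (2.1) contributes.

**Proposition 4.5.** *In Theorem 4.1, drop independence and require (A1) conditionally on $X$. Then the minimax risk is at least $c(\log n/n)^{1/(1+\alpha)}$ for large $n$, whatever the value of $\beta$.*

**Remark 4.6.** Although $s_n=o(n^{-1/2})$, the two factors of $g$ cannot be estimated faster than $n^{-1/2}$, even up to affine maps. Take Weibull errors and a smooth, compactly supported $\varphi$ that is not affine on $h(D)$. Compare $(\mathrm{id},h)$ with $(\Lambda_1,\Lambda_1\circ h)$, where $\Lambda_1=\mathrm{id}+n^{-1/2}\varphi$. The two models have the same $g$, and their log-density ratio is $O(n^{-1/2})(1+|\varepsilon|^\alpha)$. Their squared Hellinger distance is therefore $O(1/n)$.

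## Appendix A. Proofs of the upper bounds

Throughout, $n$ is large. Constants $c,C$ may depend on $\alpha,\beta,d,L,\delta,\eta,w$ and on tuning constants already chosen, but never on $\Lambda$. "With high probability" means with probability $1-O(1/n)$, simultaneously for all cubes and levels. There are only polynomially many of these.

### A.1 The rank scale

By (A3) there is $c_0>0$ with the following *crossing property*. If $x\in D$ and $|\tilde x'-x'|\le c_0$, then $h(\tilde x',\cdot)$ takes every value within $3c_0$ of $h(x)$ on $[\delta/2,1-\delta/2]$.

Define $q_w,p_w$ as in (4.1), with $wf_X$ in place of $f_X$. Since $w$ vanishes near the endpoints, each integrand in (4.1), extended by zero, has bounded $(\beta-1)$-Hölder norm on $\mathbb R$. The same holds for $q_w$, and hence for $p_w$. By independence,
$$G(z):=\mathbb E\,w(X)I\{\Lambda(Y)\le z\}=\int_{-\infty}^zp_w,\qquad\text{so}\quad\|G\|_\beta\le C.$$

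The crossing property gives $q_w\ge c$ within $3c_0$ of $h(D)$. By (A1), $p_w\ge c$ within $2c_0$ of $h(D)$. Let $I$ be the closed $c_0$-neighbourhood of $h(D)$. Modifying $G$ smoothly outside $I$, we obtain a function $\phi$ on $[0,1]^d$ with
$$\|\phi\|_\beta\le C,\qquad\partial_d\phi\ge c,\qquad\phi=G\circ h\ \text{ on }\{h\in I\},$$
which is everywhere a strictly increasing function of $h$.

Put $\Xi=\hat G\circ\Lambda^{-1}$. The boundary curve of the $R_i$ is $\gamma=\Xi\circ h=\hat G\circ g$. Apply Bernstein's inequality on a grid of $G$-mesh $1/n$ and use monotonicity. With high probability, for all $z,z'$,
$$|\Xi(z)-\Xi(z')-(G(z)-G(z'))|\le C\big(\sqrt{\nu|G(z)-G(z')|}+\nu\big).\tag{A.1}$$
Let $\Gamma=\Xi\circ G^{-1}$ on $G(I)$, continued with slope one. Then $\Gamma\in\mathcal G$, and $\gamma=\Gamma\circ\phi$ on $\{h\in I\}$.

Every $\tilde\Gamma\in\mathcal G$ satisfies
$$\tfrac12|u-u'|-C\nu\le|\tilde\Gamma(u)-\tilde\Gamma(u')|\le2|u-u'|+C\nu.\tag{A.2}$$
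Consequently inverses and compositions of such maps satisfy (3.2) with a larger constant.

By (3.1), with high probability every cube contains an observation from $S_1$ with $\varepsilon_i>-C\rho$. Then $|m_Q-\gamma|\le Ca$ on $Q$, with $C$ not depending on $K_1$. Fix a level $t$ from Step 1 and put $u_t=\Gamma^{-1}(t)$. On $B_t$, the function $h$ is within $O(a)$ of $h(D)$. For large $K_1$, (A.2) gives
$$\begin{aligned}\{|\phi-u_t|\le K_1a/4\}&\subset A_t\subset\{|\phi-u_t|\le4K_1a\},\\ \{|\phi-u_t|\le8K_1a\}&\subset B_t\subset\{|\phi-u_t|\le128K_1a\}.\end{aligned}\tag{A.3}$$
Moreover $\Gamma\circ\phi$ is a feasible candidate, and for $X_i\in B_t$,
$$c(|\varepsilon_i|\wedge1)-C\nu\le\gamma(X_i)-R_i\le C|\varepsilon_i|+C\nu.\tag{A.4}$$

### A.2 Recovering the level sets

The next lemma says that Step 3 recovers $\phi$ up to a smooth relabelling of its levels. Put $I_t=[u_t-8K_1a,u_t+8K_1a]$.

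**Lemma A.1.** *With high probability, for every level $t$ there is an increasing function $T$ on $I_t$ with*
$$|T'-1|\le C\big(\rho/a+\sqrt{\nu/a}\big),\qquad\sup_{A_t}|\psi_t-T\circ\phi|\le C\rho.$$

**Proof.** *Entropy.* Condition on $S_1$. By (A.3), $B_t$ consists of $O(a^{1-d})$ cubes. We encode a candidate $\tilde\Gamma\circ\tilde\phi$ in two parts.

First record the Taylor coefficients of $\tilde\phi$ on each cube, rounded to multiples of $\rho$.

Next, by (A.2), $\tilde\phi(B_t)$ lies in an interval of length $Ca$. Record $\tilde\Gamma(u)-u$, rounded to multiples of $\rho$, at the points of $(\rho^2/\nu)\mathbb Z$ in or adjacent to that interval. The first point and its value have polynomially many possibilities. By (3.2), each later value has boundedly many.

Candidates with the same code differ by at most $C\rho$ on $B_t$. By (3.1), the logarithm of the number of codes is at most
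$$C\big(a^{1-d}\log n+a\nu/\rho^2\big)\le Cna\rho^\alpha.$$

*The fit in Step 2.* Fix one candidate $\gamma^\circ$ for each code. If some candidate with that code is feasible, no observation of $S_2$ over $B_t$ lies above $\gamma^\circ+C\rho$. By (A.4), (A1) and (A2), this has probability at most
$$\exp\Big(-cn\int_{B_t}(\gamma-\gamma^\circ-C'\rho)_+^\alpha\Big).$$
Since $na\rho^\alpha\ge c\log n$, a union bound shows that with high probability
$$\int_{B_t}(\gamma-\gamma_2)_+^\alpha\le Ca\rho^\alpha\quad\text{for every feasible }\gamma_2.$$
Thus the criterion is at most $Ca\rho^\alpha$ at $\gamma$, and hence also at the selected candidate. Both are feasible, so
$$\int_{B_t}|\hat\Gamma_t\circ\hat\phi_t-\Gamma\circ\phi|^\alpha\le Ca\rho^\alpha.\tag{A.5}$$

*The relabelling.* By the crossing property, the $x'$ for which $\phi(x',\cdot)$ covers $I_t$ form a set of measure at least $c$. By Fubini's theorem, for one of them the integrand of (A.5) has integral at most $Ca\rho^\alpha$ over the segment $\{x_d:\phi(x',x_d)\in I_t\}$. Define $T$ by $\hat\phi_t=T\circ\phi$ on this segment. Then $T$ is increasing and $\|T\|_\beta\le C$.

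Put $\Psi=\hat\Gamma_t^{-1}\circ\Gamma$ and $e=\Psi-T$. By (A.2), $|e|\le2|\Gamma-\hat\Gamma_t\circ T|+C\nu$, so
$$\int_{I_t}|e|^\alpha\le Ca\rho^\alpha.\tag{A.6}$$
Let $\chi(u)=T(u)-u-\Psi(u_t)+u_t$. The function $\Psi(u)-u$ oscillates by at most $C\sqrt{\nu a}$ on $I_t$. Taylor's formula and the equivalence of quasi-norms on polynomials of bounded degree therefore give
$$a\sup_{I_t}|\chi'|\le C\Big(\frac1a\int_{I_t}|\chi|^\alpha\Big)^{1/\alpha}+Ca^\beta\le C(\rho+\sqrt{\nu a}).$$
This is the first assertion.

*The fit in Step 3.* Condition also on $S_2$. For $Q\subset A_t$, let $P_0$ be a Taylor polynomial of $T\circ\phi$, so that $|P_0-T\circ\phi|\le C\rho$ on $Q$. By (A.6),
$$\int_Q|e\circ\phi|^\alpha\le Ca^d\rho^\alpha.$$
By (A.2), the bounds (A.4) also hold for $\Psi(\phi(X_i))-V_i$.

For large $K_3$, the event $V_i>P_0(X_i)+K_3\rho$ therefore forces $c(|\varepsilon_i|\wedge1)<|e(\phi(X_i))|$. By (A1), the left count in (3.3) for $P_0$ has mean at most $C_1na^d\rho^\alpha$, where $C_1$ does not depend on $K_2,K_3$.

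On at least half of each subcube we have $|e\circ\phi|\le C\rho$. So for large $K_3$ the right count has mean at least $cK_3^\alpha na^d\rho^\alpha$. Choose $K_2$ and then $K_3$ large. By binomial tail bounds and (3.1), $P_0$ satisfies (3.3) with high probability.

Suppose $P_Q$ also satisfies (3.3). Comparing counts, each subcube contains an observation with
$$P_Q(X_i)-K_3\rho<V_i\le P_0(X_i)+K_3\rho,$$
and one with the roles of $P_Q$ and $P_0$ exchanged. By continuity, each subcube contains a point where $|P_Q-P_0|\le2K_3\rho$. The choice of subcubes gives $\sup_Q|P_Q-P_0|\le4K_3\rho$. $\square$

### A.3 Proof of the upper bound in Theorem 4.1

Put $\Theta=\Gamma\circ T^{-1}$ on $T(I_t)$. Lemma A.1 and (3.2) give $T'=1+o(1)$ and
$$\sup_{A_t}|\gamma-\Theta\circ\psi_t|\le C\rho,\qquad|\Theta(\sigma)-\Theta(\sigma')-(\sigma-\sigma')|\le C\big(\sqrt{\nu|\sigma-\sigma'|}+\rho\big).\tag{A.7}$$
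Let $x\in D$ have level $t$, and let $|\sigma-\psi_t(x)|\le b$. Since $\sqrt{\nu b}\le\bar r$, we have $\gamma-\psi_t=\Theta(\sigma)-\sigma+O(\bar r)$ on the slab $A_t\cap\{|\psi_t-\sigma|\le b\}$.

By (A.3) and $\rho=o(b)$, this slab contains $\{|\phi-T^{-1}(\sigma)|\le b/2\}$. Consider a fixed grid of intervals of length $b/4$ near $\phi(D)$. By the crossing property, their preimages under $\phi$ have probability at least $cb$. By (3.1), with high probability each preimage contains an observation of $S_3$ with $\varepsilon_i>-C\bar r$. Hence, by (A.4),
$$\mu_t(\sigma)=\Theta(\sigma)-\sigma+O(\bar r).\tag{A.8}$$
Taking $\sigma=\psi_t(x)$ gives $|\hat G(\hat g(x))-\gamma(x)|\le C\bar r$. By (A.1) and $G'\ge c$ on $I$, this implies $\operatorname{err}(\hat g)\le C\bar r$. The exceptional event contributes $O(1/n)=o(\bar r)$ to the risk. $\square$

### A.4 Proof of Theorem 4.2 (i) and of the first part of Corollary 4.4

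For $A,B>0$ and locally absolutely continuous $v$ with $v(0)=W>0$,
$$A\int_{\mathbb R}v'^2+B\int_{\mathbb R}v_+^\alpha\ \ge\ 2\sqrt{AB}\int_{\mathbb R}|v'|\,v_+^{\alpha/2}\ \ge\ \frac{8\sqrt{AB}}{2+\alpha}\,W^{1+\alpha/2},\tag{A.9}$$
provided the left side is finite. Indeed, $v_+$ then has infimum zero on both half-lines. Equality holds for $v(\tau)=W(1-|\tau|/\tau_0)_+^{2/(2-\alpha)}$ with a suitable $\tau_0$. Put
$$W(\lambda)=\Big(\frac{(2+\alpha)^2\kappa_\eta^2}{32M_\alpha\lambda}\Big)^{1/(2+\alpha)}.$$

**Lemma A.2.** *For fixed $\eta$ there are numbers $\epsilon_k\to0$ such that, for any data, acceptance of a pair $(v,\lambda)$ implies $v_+-v_-\le W(\lambda)+\epsilon_k$.*

**Proof.** We use the elementary inequalities
$$\theta(U-x)^2+(1-\theta)(U-y)^2\ge\theta(1-\theta)(x-y)^2,$$
$$\theta\operatorname{KL}(U,x)+(1-\theta)\operatorname{KL}(U,y)\ge H_\theta(x,y).$$
They show that two accepted pairs $(v^1,\lambda_1)$, $(v^2,\lambda_2)$ satisfy
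$$\frac{\theta(1-\theta)k}2\sum_j(v^1_j-v^2_j)^2+\sum_EH_\theta(\lambda_1v^1_E+k^{-5},\lambda_2v^2_E+k^{-5})\le\kappa_\eta+\frac4k.$$

Suppose the lemma fails. Along a sequence $k\to\infty$ there are then three simultaneously accepted pairs $(v,\lambda)$, $(v^1,\lambda_1)$, $(v^2,\lambda_2)$ with $v^1(0)-v^2(0)\ge W(\lambda)+\epsilon$, for some $\epsilon>0$. By the Arzelà–Ascoli theorem we may assume that all three converge locally uniformly.

The first sum is a Dirichlet integral of a linear interpolant, which is lower semicontinuous. For the second, use homogeneity of $H_\theta$ and Fatou's lemma: the averages over squares converge off the graphs of the limit functions. The limits thus satisfy
$$\frac{\theta(1-\theta)}2\int\big((v^1-v^2)'\big)^2+\iint H_\theta\big(\lambda_1\pi(v^1(\tau)-y),\lambda_2\pi(v^2(\tau)-y)\big)\,dy\,d\tau\le\kappa_\eta.$$

The inner integral diverges unless $\lambda_1=\lambda_2$. The same argument shows that both equal $\lambda$. The inner integral is then at least $\lambda J(\theta)(v^1-v^2)_+^\alpha$. Apply (A.9) with the $\theta$ attaining $M_\alpha$. This gives $v^1(0)-v^2(0)\le W(\lambda)$, a contradiction. $\square$

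Now fix $\eta$ and $k$, and condition on $S_1,S_2,S_3$, on the high probability events above. For a window $(t,\sigma)$ put $z_n=G^{-1}(T^{-1}(\sigma))$ and
$$v_n(\tau)=\frac{\Theta(\sigma+b\tau)-(\sigma+b\tau)-\mu}{s_n},\qquad\lambda_n=\frac{c_Fq_w(z_n)}{p_w(z_n)^{1+\alpha}}.$$
By (A.7) and (A.8), for $K_4$ large and independent of $k$,
$$|v_n(0)|\le K_4,\qquad|v_n(\tau)-v_n(\tau')|\le K_4|\tau-\tau'|^{1/2}+o(1),\qquad\lambda_n\in[1/K_4,K_4].$$

**Lemma A.3.** *For large $n$, with conditional probability at least $1-n^{-\kappa-\eta/2}$, some accepted pair satisfies $|v(0)-v_n(0)|+|\lambda-\lambda_n|\le1/k$. This holds uniformly in the window, in $\Lambda$ and in the conditioning.*

**Proof.** Take any sequence of windows, transformations and conditionings. It suffices to treat subsequences along which $\lambda_n\to\lambda$ and $v_n\to v$ uniformly on $[-k,k]$. The limit is one of the pairs tested in (3.5). All counts in the window are independent Poisson variables, and we compute their means.

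Let $\psi_t(X_i)=\sigma+b\tau$ with $|\tau|\le k$. If $|\varepsilon_i|=O(s_n)$, then (A.1) and (A.7) give
$$\frac{R_i-\psi_t(X_i)-\mu}{s_n}=v(\tau)+\frac{p_w(z_n)\varepsilon_i}{s_n}+o(1).$$
By (A.4), larger errors fall outside $[-k,k]^2$. By Lemma A.1, a $\tau$-interval of length $\Delta$ has $w$-weighted probability $b\Delta\,q_w(z_n)/p_w(z_n)+o(b)$. Since $\mathbb P(\varepsilon>-t)\sim c_Ft^\alpha$, it follows that $\mathbb EU_E\to\lambda v_E$.

Next, the weighted probability of $\{R_i\le\sigma+\mu+b\tau\}$ is
$$\Gamma^{-1}\big(\Theta(\sigma+b\tau)-s_nv_n(\tau)\big)=T^{-1}(\sigma)+b\tau-s_nv(\tau)+o(s_n).$$
Here we used (3.2) and $b\sup|T'-1|=o(s_n)$. Removing the observations counted in the squares changes $\mathbb EN_j$ by $O(\log n)=o(ns_n)$. Hence $\mathbb EU_j\to v_j$ and $\mathbb EN_j\sim n'b/k$.

Since $s_n/b\to0$, for every real $x$,
$$\frac1l\log\mathbb Ee^{lxU_j}\to xv_j+\frac{x^2}{2k},\qquad\frac1l\log\mathbb Ee^{lxU_E}\to\lambda v_E(e^x-1).$$
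We apply the Gärtner–Ellis upper bound (Dembo and Zeitouni, 1998, Theorem 2.3.6). If normalized log-moment generating functions have a finite limit with Legendre transform $\mathcal I$, it states that $\limsup l^{-1}\log\mathbb P(U\in F)\le-\inf_F\mathcal I$ for closed $F$. Here
$$\mathcal I(U)=\frac k2\sum_j(U_j-v_j)^2+\sum_E\operatorname{KL}(U_E,\lambda v_E).$$
The left side of (3.5) is continuous in $U$ and at most $\mathcal I(U)+4/k$. So $(v,\lambda)$ is rejected with probability at most $e^{-l(\kappa_\eta-o(1))}=n^{-\kappa-\eta+o(1)}$. $\square$

There are $O(1/a)$ levels and $O(ka/b)$ windows per level, hence $O(n^\kappa)$ windows. With probability tending to one, the event of Lemma A.3 holds in all of them.

For $x$ assigned to a window, $(\gamma(x)-\psi_t(x)-\mu)/s_n$ is within $K_4k^{-1/2}+o(1)$ of $v_n(0)$. The band therefore covers $g$. By (A.1), a distance of order $s_n$ on the rank scale is converted to the transformed scale by dividing by $p_w(z_n)$, up to $o(s_n)$. By Lemma A.2, the error of $\hat g^*$ and the half-width of the band are both at most
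$$s_n\left\{\frac12\Big(\frac{(2+\alpha)^2\kappa_\eta^2}{32M_\alpha c_F\min_{h(D)}p_wq_w}\Big)^{1/(2+\alpha)}+\epsilon_k'+o(1)\right\},$$
where $\epsilon_k'\to0$ as $k\to\infty$.

If the event of Lemma A.3 fails in some window, the error is still $O(s_n)$, because $|v_\pm|\le K_4$. The earlier exceptional events have probability $O(1/n)$. Thus the displayed bound also holds for the risk.

Finally, let $\eta\to0$. The functions $p$ and $q$ are continuous on $h(D)$, so Dini's theorem gives $p_w\to p$ and $q_w\to q$ uniformly there. The first term in braces tends to $C^*$. $\square$

## Appendix B. Proofs of the lower bounds

### B.1 Independent testing problems

We may give the statistician a Poisson sample of mean size $\tilde n=n+n^{2/3}$, since it contains $n$ observations with probability tending to one.

Let $\omega$ be uniform on $\{0,1\}^M$. Suppose the density of $(X,Y)$ equals $p_{j,\omega_j}$ on the $j$-th of $M$ disjoint sets, and does not depend on $\omega$ elsewhere. Let $P_{j0},P_{j1}$ be the two laws of the Poisson process on the $j$-th set. Put
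$$\Delta_j(\theta)=\tilde n\int H_\theta(p_{j0},p_{j1}),\qquad o_j=\int dP_{j0}\wedge dP_{j1}.$$

**Lemma B.1.** *No procedure recovers $\omega$ with probability greater than $\exp(-\frac12\sum_jo_j)$. Moreover, for $\theta\in(0,1)$,*
$$o_j\ge\tfrac12e^{-2\Delta_j(1/2)},\qquad o_j\ge\exp\Big(-\Delta_j(\theta)-|\Delta_j'(\theta)|-C_\theta\sqrt{\Delta_j(1/2)}\Big).$$

**Proof.** By independence, the best probability of recovery is $\prod_j(1-o_j/2)$. For Poisson processes, $\int dP_{j0}^\theta\,dP_{j1}^{1-\theta}=e^{-\Delta_j(\theta)}$. The first bound on $o_j$ follows from the Cauchy–Schwarz inequality.

The second is the tilting argument of Shannon, Gallager and Berlekamp (1967). Under the law proportional to $dP_{j0}^\theta\,dP_{j1}^{1-\theta}$, the log-likelihood ratio $Z$ has mean $-\Delta_j'(\theta)$ and variance $-\Delta_j''(\theta)$. This variance is at most $C_\theta^2\Delta_j(1/2)$, because
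$$x^\theta y^{1-\theta}\log^2(x/y)\le C_\theta^2H_{1/2}(x,y).\tag{B.1}$$
Now use $o_j\ge e^{-\Delta_j(\theta)}\mathbb E_\theta e^{-|Z|}$ and Jensen's inequality. $\square$

Concavity in $\theta$ gives $H_\theta\le2H_{1/2}$. Together with (B.1), this shows that $J$ is bounded and continuously differentiable. So $M_\alpha$ is attained at some $\theta^*\in(0,1)$.

### B.2 Proof of Theorem 4.2 (ii) and of the second part of Corollary 4.4

The argument does not use the restriction on $\beta$. In this subsection $b=\nu^\kappa$. Let $z^*$ minimize $pq$ on $h(D)$, and put
$$A(\theta)=\tfrac12\theta(1-\theta)p(z^*),\qquad B(\theta)=c_Fq(z^*)J(\theta),$$
$$\Phi(\theta)=A(\theta)\int v'^2+B(\theta)\int v^\alpha.$$

Fix $0<W<2C^*$. Approximating the extremal function in (A.9), choose a smooth, compactly supported $v\ge0$ with $v(0)=W$ and $\Phi(\theta^*)<\kappa$. Rescale its argument to minimize $\Phi(\theta^*)$. The two terms of $\Phi(\theta^*)$ are then equal. Since $\theta^*$ maximizes $AB$, it follows that $\Phi'(\theta^*)=0$.

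Choose $M=n^{\kappa-o(1)}$ points $z_j\in h(D)$ within $1/\log n$ of $z^*$, such that the functions $v((\cdot-z_j)/b)$ have disjoint supports. Define
$$\Lambda_\omega(y)=y+s_n\sum_j\omega_jv\Big(\frac{y-z_j}b\Big).$$
Since $s_n/b=s_n^{\alpha/2}$, we have $\Lambda_\omega'=1+o(1)$. Also $\|\Lambda_\omega-\mathrm{id}\|_{\beta'}\le Cs_nb^{-\beta'}\to0$ for $\beta'<2/(2-\alpha)$.

The density of $(X,Y)$ is $f_X(x)f(h(x)-\Lambda_\omega(y))\Lambda_\omega'(y)$, where $f=0$ on $(-\infty,0]$. For $y=z_j+b\tau$, write $u=s_nv(\tau)$ and $\zeta=s_n^{\alpha/2}v'(\tau)$. Then
$$\Delta_j(\theta)=\tilde nb\iint q(y+t)\,H_\theta\big(f(t),(1+\zeta)f(t-u)\big)\,dt\,d\tau.$$
Here $q$ is bounded and $t$ ranges over a bounded interval. With $m=f(t)^\theta f(t-u)^{1-\theta}$, the last factor equals
$$H_\theta(f(t),f(t-u))+(1-\theta)\zeta\,(f(t-u)-m)+m\big(1+(1-\theta)\zeta-(1+\zeta)^{1-\theta}\big).$$
We integrate these three terms against $q(y+t)\,dt$.

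- By (B1), the first term is at most $Cu^2t^{\alpha-3}$ for $t\ge2u$, and at most $f(t)+f(t-u)$ otherwise. Substitute $t=ut'$ and use (B2) and dominated convergence. The integral is $(B(\theta)+o(1))u^\alpha$.
- We have $|f(t-u)-m|\le|f(t-u)-f(t)|$, which is at most $Cut^{\alpha-2}$ for $t\ge2u$. Its integral is $o(u^{\alpha/2})$, because $\alpha<2$. The second term therefore contributes $o(s_n^\alpha)$.
- The third term contributes $(A(\theta)+o(1))\zeta^2$.

Since $nbs_n^\alpha=\log n$, we obtain $\Delta_j(\theta)/\log n\to\Phi(\theta)$ for each $\theta$, uniformly in $j$. The functions $\Delta_j$ are concave, so $\Delta_j'(\theta^*)=o(\log n)$. Lemma B.1 gives $o_j\ge n^{-\Phi(\theta^*)-o(1)}$. Thus $\sum_jo_j\to\infty$, and the probability of recovering $\omega$ tends to zero.

Choose $x_j\in D$ with $h(x_j)=z_j$. The value $g(x_j)$ depends only on $\omega_j$, and its two possible values differ by $(W+o(1))s_n$. For any $W'<W$, an estimator with error at most $W's_n/2$ recovers $\omega$, and so does a $W'$-accurate band. Letting $W'$ and $W$ increase to $2C^*$ proves both assertions. $\square$

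### B.3 Proof of the lower bound in Theorem 4.1

Take $X$ uniform, $h(x)=x_d$ and $\mathbb P(\varepsilon>-t)=1-e^{-t^\alpha}$. All of (A1)–(A3), (B1) and (B2) hold, so appendix B.2 gives the lower bound $cs_n$.

This Weibull density has finite Fisher information away from zero. Together with the first estimate in appendix B.2, this gives
$$\int H_{1/2}(f(t),f(t-u))\,dt\le C|u|^\alpha.\tag{B.2}$$
Now take $\Lambda=\mathrm{id}$, a smooth compactly supported $\varphi$ with $\varphi(0)=1$, and
$$h_\omega(x)=x_d+c_1r_n\sum_j\omega_j\varphi\big(r_n^{-1/\beta}(x-x_j)\big),$$
with $M\asymp r_n^{-d/\beta}$ disjoint bumps in $D$. For small $c_1$, (A3) holds. By (B.2), $\Delta_j(1/2)\le Cc_1^\alpha\log n$. Since $M$ grows polynomially, Lemma B.1 shows that $\omega$ cannot be recovered if $c_1$ is small enough. This gives the lower bound $cr_n$. $\square$

### B.4 Proof of Proposition 4.5

Take $X$ uniform and $h(x)=x_d$. Put $r=c_1\nu^{1/(1+\alpha)}$ and
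$$\Lambda_\omega(y)=y+r\sum_j\omega_jv\Big(\frac{y-z_j}r\Big).$$
Here $v$ is a smooth bump with $v(0)>0$ and $|v'|\le1/2$, and there are $M\asymp1/r$ disjoint bumps in $h(D)$.

Let $Y=\Lambda_\omega^{-1}(h(X))+\varepsilon'$, where $\varepsilon'$ is the Weibull error of appendix B.3, independent of $X$. The error $\varepsilon=\Lambda_\omega(Y)-h(X)$ satisfies $|\varepsilon'|/2\le|\varepsilon|\le2|\varepsilon'|$. So (A1) holds conditionally on $X$.

The bit $\omega_j$ shifts $g$ by $O(r)$ on a slab of width $O(r)$, and by at least $cr$ at its centre. By (B.2), $\Delta_j(1/2)\le Cc_1^{1+\alpha}\log n$. For small $c_1$, Lemma B.1 gives the assertion. $\square$
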